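# Distributed Online Classification with Black-Box Learners: The Price of Delegating by Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed classification system of Tekin and van der Schaar, a learner may forward each instance to another learner, which is itself still learning. Their algorithm has regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ for $\alpha$-Hölder accuracies on $[0,1]^d$, whereas the centralized rate is $T^{(\alpha+d)/(2\alpha+d)}$. We determine the minimax regret when the other learners are known only through a regret guarantee. If they attain the centralized rate in expectation and contexts are i.i.d., the exponent $(2\alpha+d)/(3\alpha+d)$ is exactly optimal. More generally, we find the minimax exponent for guarantees on any moment of the regret, for both i.i.d. and arbitrary contexts. Higher moments help only up to a critical order, and a polynomial loss remains even for deterministic learners whose regret has exponential tails. The bounds match up to constants, apart from one logarithm at the critical order.

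## I. Introduction

Intrusion detectors, sensor nodes and prediction services often differ in the kinds of data that they classify well. Each can gain by passing some of its data to another, using context information to decide what to pass. Tekin and van der Schaar [1] modeled such a system as a distributed contextual bandit. The learner that receives the data, which we call a *helper*, must still discover which of its own classification functions is best. Poor answers may therefore come from a weak helper or from a strong one that has not yet learned. The algorithm CoS of [1] separates these cases with a training phase.

CoS prescribes what every learner does. A helper run by another organization cannot be programmed, copied or restarted by its caller. The natural thing for it to promise is a regret bound, say of order $n^\beta$ on its first $n$ requests. We ask how far the regret in [1] can be improved under such a promise.

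If the goal is to match the best single helper, a high-probability promise is enough to keep the exponent $\beta$ [9]. The benchmark of [1] is stronger, because it uses the best learner *for each context*. Against this benchmark the exponent is never kept. A regret bound does not say where in the context space the regret occurs, so the caller must train every region as though all of it might occur there.

We compute the resulting loss. Table I shows the main cases for minimax-optimal helpers.

**Table I.** Minimax regret exponents when the helpers have the centralized exponent $\frac{\alpha+d}{2\alpha+d}$. Values in parentheses are for $\alpha=d=1$, where the centralized exponent is $2/3$.

| Helpers' guarantee | i.i.d. contexts | Arbitrary contexts |
|---|---|---|
| In expectation | $\frac{2\alpha+d}{3\alpha+d}$ (3/4) | $\frac{3\alpha+2d}{4\alpha+2d}$ (5/6) |
| With exponential tails | $\frac{\alpha^2+3\alpha d+d^2}{2\alpha^2+4\alpha d+d^2}$ (5/7) | $1-\frac{\alpha(\alpha+d)}{(2\alpha+d)(\alpha+2d)}$ (7/9) |

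The helpers in our lower bounds do not know the accuracies, and they keep their promise on every problem instance and every request stream. The lower bounds concern this black-box model. If the helpers' algorithm can be prescribed, or their guarantee holds in every region separately, the centralized rate is attainable (Theorem 2).

Section II reviews earlier work and Section III defines the model. Section IV gives the algorithm and its regret bounds. Section V proves the matching lower bounds, and Section VI concludes.

## II. Related Work

Two lines of work are relevant: contextual bandits with smooth rewards, and methods for combining learning algorithms.

The centralized exponent and tree-structured partitions of the context space come from [3]–[5]. We use elimination along such a tree, as in [4], and the bump functions of [3]. The journal version [2] of [1] asks whether informational asymmetry between learners creates a gap in the time order of the regret. We answer this question for helpers known only through their guarantees.

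Combining bandit algorithms is studied in [6]–[10]. The upper bound $T^{1/(2-\beta)}$, which is our rate for i.i.d. contexts and guarantees in expectation, appears for particular master algorithms in Singla et al. [7] and Pacchiano et al. [8]. Cutkosky et al. [9] preserve the exponent of a high-probability guarantee. They and Arora et al. [10] handle guarantees in expectation by running several copies of each algorithm, and [10] shows that a UCB master can fail without copies. Hou [11] proves a lower bound on the cost of educating downstream agents for a restricted class of policies. None of these works competes with a context-dependent choice of learner. Table II summarizes the differences.

A helper's regret resembles a corruption of rewards, and we borrow from [12] the idea of continuing to sample arms that look bad. Corruption is studied for Lipschitz bandits in [13] and for fair policies in smooth contextual bandits in [14]. In our problem the analogue of the corruption budget is random and grows with the caller's own requests. It must also be spent by an algorithm that does not know the instance.

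**Table II.** Comparison with earlier work.

| | [1], [2] | [6]–[10] | This work |
|---|---|---|---|
| Benchmark | best learner per context | best single learner | best learner per context |
| Other learners | prescribed | given by guarantees | given by guarantees |
| Exponent, relative to a single learner | larger upper bound | can be preserved | provably larger, and determined |

## III. Problem Formulation

There are $M\ge2$ learners, and learner $k$ owns a finite nonempty set $\mathcal F_k$ of classification functions. We take the viewpoint of learner $i$. Its set of arms $\mathcal K$ consists of $\mathcal F_i$ and the $M-1$ helpers. Let $K=|\mathcal K|$. Arm $k$ has a known cost $d_k\in[0,1]$. Each slot $t\le T$ has three steps.

1. An instance with context $x_t\in\mathcal X=[0,1]^d$ arrives.
2. Learner $i$ selects an arm $k_t$. If this is a helper, the instance and its context are forwarded as a *request*, and the helper selects one of its functions.
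3. The selected function $f_t$ predicts a binary label. The true label is revealed to learner $i$ and to the helper that was called.

Selections depend on past observations, the current context and private randomness. Given everything up to step 2, the indicator $r_t$ of a correct prediction is Bernoulli with mean $\pi_{f_t}(x_t)$. There is no other communication.

The contexts are generated independently of all other randomness. In the *i.i.d. model* they are drawn from an unknown distribution, on which we place no condition. In the *arbitrary model* they form an unknown fixed sequence.

**Assumption 1.** For some $L>0$ and $0<\alpha\le1$, every function $f$ satisfies $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$.

Put $s=d/\alpha\ge1$, and let $\beta_0=\frac{1+s}{2+s}=\frac{\alpha+d}{2\alpha+d}$ be the centralized exponent. Let $\mathcal P_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, and put
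$$\delta_j=2^{-j\alpha},\qquad N_j=|\mathcal P_j|=\delta_j^{-s},\qquad \Lambda=Ld^{\alpha/2}.$$
Every accuracy varies by at most $\Lambda\delta_j$ on a cube of $\mathcal P_j$.

### A. The Benchmark with Complete Information

For a helper $k$, let $\pi_k=\max_{f\in\mathcal F_k}\pi_f$. This function also satisfies Assumption 1. For every arm let $\mu_k=\pi_k-d_k$. As in [1], the benchmark earns $\mu^*(x)=\max_{k\in\mathcal K}\mu_k(x)$.

### B. The Regret of the Helpers and of the Caller

The regret of helper $k$ on a request in slot $t$ is $\pi_k(x_t)-\pi_{f_t}(x_t)\ge0$. Let $G_k(n)$ be its total over the first $n$ requests from learner $i$, or over all of them if there are fewer.

**Assumption 2.** There are $\beta\in[\beta_0,1)$, $p\ge1$ and $C>0$ such that every helper's algorithm satisfies
$$\|G_k(n)\|_p:=\big(\mathbb E\,G_k(n)^p\big)^{1/p}\le Cn^\beta$$
for all $n$, all accuracies obeying Assumption 1, and all adaptively generated request streams.

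The case $p=1$ is the usual anytime bound on expected regret. We write $\kappa=1-\beta$. The regret of learner $i$ is
$$R(T)=\mathbb E\sum_{t\le T}\big(\mu^*(x_t)-r_t+d_{k_t}\big)=\mathbb E\sum_{t\le T}\big(\mu^*(x_t)-\mu_{k_t}(x_t)\big)+\sum_k\mathbb E\,G_k(T).\tag{1}$$

Learner $i$ knows $T,\alpha,L,\beta,p,C$ and the costs. The minimax regret $R^*(T)$ is the infimum over its policies of the supremum of $R(T)$ over costs, accuracies, contexts and helpers satisfying Assumptions 1 and 2. Our results are stated in terms of the following quantities.

| Model | $\theta(q)$ | Critical order $p^*$ | Critical scale $\delta^*$ |
|---|---|---|---|
| i.i.d. | $\dfrac1{1+\kappa q}$ | $\dfrac{1+s}{\beta+s}$ | $T^{-\kappa/(1+s+\kappa s)}$ |
| arbitrary | $\dfrac{1+\beta q}{1+q}$ | $\dfrac{1+s}{s}$ | $T^{-\kappa/(1+2s)}$ |

We will show that the minimax exponent is
$$\theta^*=\theta(\min\{p,p^*\}).$$
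Note that $\theta^*>\beta$ always. In the i.i.d. model this holds because $p^*<1/\beta$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\alpha,d,L,K,\beta,p,C$. We use Chernoff bounds and the following standard facts [16]. Let $S(n)$ be the sum of the first $n$ centered rewards $\pm(r_t-\pi_{f_t}(x_t))$ picked by a non-anticipating rule, with missing terms set to zero. Hoeffding's lemma makes $e^{gS(n)-g^2n/8}$ a supermartingale. Hence, for $g,y>0$,
$$\mathbb P(|S(n)|>y)\le2e^{-2y^2/n},\qquad \mathbb P(\exists n:\ S(n)\ge gn/8+y)\le e^{-gy}.\tag{2}$$

## IV. A Nested Context Partitioning Algorithm

Our algorithm, *Nested Training and Elimination* (NTE), trains the helpers at all resolutions. Let $J$ be the least integer with $\delta_J\le T^{-1/(2+s)}$, so that $T\delta_J\asymp N_J/\delta_J\asymp T^{\beta_0}$. NTE has two kinds of parameters.

- Each level $j\le J$ has a training budget $B_j\ge N_j/\delta_J$.
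- Each cube $Q\in\mathcal P_j$ has a weight $w_Q(t)\ge0$. The weights are determined by the contexts seen so far, are nondecreasing in $t$, and satisfy $\sum_{Q\in\mathcal P_j}w_Q(T)\le1$.

The control function of $Q\in\mathcal P_j$ is
$$D_Q(t)=\big\lceil a_j\,(1+N_jw_Q(t))\big\rceil,\qquad a_j=\frac{B_j}{N_j\delta_j}\ge\frac1{\delta_j\delta_J}.$$
Let $h=\Lambda+2$.

> **NTE, slot $t$.** Set $\mathcal A=\mathcal K$. For $j=0,\dots,J$, with $Q\in\mathcal P_j$ the cube containing $x_t$:
>
> 1. *Training.* If some arm in $\mathcal A$ has been selected fewer than $D_Q(t)$ times for contexts in $Q$, leave the loop.
> 2. *Elimination.* Otherwise, for each $k\in\mathcal A$, let $\hat\mu_k$ be the average of the **first** $D_Q(t)$ net rewards $r-d_k$ obtained from $k$ in $Q$. Remove every $k$ with $\hat\mu_k<\max_{k'\in\mathcal A}\hat\mu_{k'}-2h\delta_j$.
>
> Draw a uniformly random ordering of $\mathcal K$, and select its first arm that belongs to $\mathcal A$.

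The estimates use the earliest samples because an anytime guarantee restricts a helper most at the beginning.

### A. Analysis of the Regret of NTE

We say that helper $k$ *underperforms at level $j$* in slot $t$ if step 2 of level $j$ is entered with $k\in\mathcal A$, and the regret of $k$ on the $D_Q(t)$ requests used in that step exceeds $\delta_jD_Q(t)$. Let $U_j$ be the expected number of slots in which some helper underperforms at level $j$.

**Lemma 1.** NTE satisfies $R(T)\lesssim T^\beta+\sum_{j=0}^J(B_j+\delta_jU_j)$.

*Proof.* The last sum in (1) is at most $KCT^\beta$. It remains to bound the gaps $\mu^*(x_t)-\mu_{k_t}(x_t)$.

Call level $j$ *inaccurate* in slot $t$ if one of its estimates satisfies $|\hat\mu_k-\mu_k(x_t)|>h\delta_j$. Let $l$ be the first level that is inaccurate or at which the loop is left, with $l=J+1$ if there is none. An optimal arm for $x_t$ survives all levels below $l$. If $l\ge1$, every survivor of level $l-1$ therefore has gap at most $4h\delta_{l-1}\le8h\delta_l$. The bound $8h\delta_l$ also holds for $l=0$. Slots with $l=J+1$ thus contribute $\lesssim T\delta_J$.

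Whenever the loop is left at $Q$, an arm with fewer than $D_Q(t)$ samples in $Q$ is selected with probability at least $1/K$. There are at most $KD_Q(T)$ such selections. The expected number of exits at level $j$ is therefore at most $K^2\cdot3a_jN_j=3K^2B_j/\delta_j$, and they contribute $\lesssim B_j$.

Finally, $\hat\mu_k-\mu_k(x_t)$ is an average of centered rewards, minus the arm's average regret, plus a term of size at most $\Lambda\delta_j$. (The regret of a function in $\mathcal F_i$ is zero.) So at an inaccurate level either a helper underperforms, or an average of centered rewards exceeds $\delta_j$ in absolute value. Condition on the contexts, which fixes $Q$ and $D_Q(t)$. By (2), the second event has probability at most $2Ke^{-2\delta_j/\delta_J}$. Inaccurate levels contribute
$$\lesssim\sum_j\delta_jU_j+T\sum_j\delta_je^{-2\delta_j/\delta_J}\lesssim\sum_j\delta_jU_j+T\delta_J.\qquad\blacksquare$$

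Lemma 1 reduces the analysis to bounding $U_j$. In the arbitrary model we take $w_Q(t)=n_Q(t)/T$, where $n_Q(t)$ counts the arrivals in $Q$ up to and including slot $t$. Training then continues as long as data arrive.

**Lemma 2.** In the arbitrary model, for $1\le q\le p$,
$$U_j\lesssim\frac T{N_j}\Big(\frac{N_jT^\beta}{B_j}\Big)^q.$$

*Proof.* Fix a helper $k$. Let $z_Q$ be its total regret in $Q\in\mathcal P_j$, divided by $\delta_ja_j=B_j/N_j$. If $k$ underperforms at level $j$ in a slot with $x_t\in Q$, then $z_Q>1+N_jn_Q(t)/T$. The number of such slots is at most
$$(T/N_j)\,z_Q\mathbf 1\{z_Q>1\}\le(T/N_j)\,z_Q^q.$$
Moreover $\sum_Qz_Q^q\le(\sum_Qz_Q)^q=(N_jG_k(T)/B_j)^q$. Take expectations and sum over $k$. $\blacksquare$

In the i.i.d. model, training can be completed early. Learner $i$ uses one of its own functions during a pilot period of $T_0=\lceil T^{\beta_0}\rceil$ slots. It sets $w_Q$ to the fraction of pilot contexts in $Q$, and then starts NTE with these fixed weights. The pilot costs at most $2T_0$, so Lemma 1 still holds.

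**Lemma 3.** In the i.i.d. model, for fixed $1\le q\le p$ with $q\beta<1$,
$$U_j\lesssim1+\frac T{N_j}\Big(\frac{N_j(B_j/\delta_j)^\beta}{B_j}\Big)^q.$$

*Proof.* Fix a helper $k$. Let $\nu_Q$ be the probability of $Q\in\mathcal P_j$, and ignore cubes with $\nu_Q=0$. Put $b_Q=\max\{1,N_j\nu_Q\}$. Define the *class* of $Q$ as the least integer $l\ge0$ with $2^lN_j\nu_Q\ge1$. Then
$$b_Q\le2^lN_j\nu_Q\le2b_Q.\tag{3}$$
Put $n_l=\lceil8K2^lB_j/\delta_j\rceil$, and extend the contexts and random orderings beyond $T$. Let $\mathcal E$ be the event that every cube $Q$, with $l$ its class, has the following properties.

(a) $a_jb_Q/2\le D_Q\le4a_jb_Q$.

(b) At least $4a_jb_Q$ of the first $n_l$ slots after the pilot have their context in $Q$ and $k$ first in the ordering.

Property (a) follows from $b_Q/2\le1+N_jw_Q\le3b_Q$, which fails with probability at most $2e^{-T_0/(8N_j)}$. By (3), the count in (b) is binomial with mean at least $8a_jb_Q$, so (b) fails with probability at most $e^{-a_j}$. Both $T_0/N_j$ and $a_j$ are $\gtrsim T^{1/(2+s)}$. A union bound gives $\mathbb P(\mathcal E^c)\lesssim1/T$.

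Fix a slot $t$. Let $\mathcal S$ be the set of cubes $Q$ such that $k$ would underperform at level $j$ if $x_t$ fell in $Q$. This set is determined by the past. Hence $k$ underperforms in slot $t$ with probability $\mathbb E\sum_{Q\in\mathcal S}\nu_Q$.

Let $Q\in\mathcal S$ have class $l$. The control functions are constant and the estimates use initial samples. By induction on the level, the elimination step of a cube therefore has the same outcome every time it is executed. In particular, no proper ancestor of $Q$ ever removes $k$. As long as $k$ has fewer than $D_Q$ samples in $Q$, every slot with context in $Q$ thus leaves the loop with $k\in\mathcal A$. On $\mathcal E$, it follows that the first $D_Q$ requests to $k$ in $Q$ are among its first $n_l$ requests overall.

The regret on these requests exceeds $\delta_ja_jb_Q/2$. Distinct cubes involve distinct requests, so on $\mathcal E$,
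$$\sum_{Q\in\mathcal S\text{ of class }l}b_Q\le z_l:=\frac{2N_jG_k(n_l)}{B_j}.$$
The left side is either zero or at least one, so it is also at most $z_l^q$. By (3) and Assumption 2,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{Q\in\mathcal S}\nu_Q\Big]\le\sum_{l\ge0}\frac{2^{1-l}}{N_j}\,\mathbb Ez_l^q\lesssim\frac1{N_j}\Big(\frac{N_j(B_j/\delta_j)^\beta}{B_j}\Big)^q\sum_{l\ge0}2^{-l(1-q\beta)}.$$
The series converges. Sum over $t$ and $k$. $\blacksquare$

Both lemmas show that a larger budget reduces $U_j$. Balancing the two costs at each level gives the upper bound.

**Theorem 1.** In either model, NTE with the budgets (5) below has $R(T)\lesssim T^{\theta^*}$ if $p\ne p^*$, and $R(T)\lesssim T^{\theta^*}\log T$ if $p=p^*$.

*Proof.* In the i.i.d. model, if $p\ge1/\beta$, first lower $p$ to a value in $(p^*,1/\beta)$. This preserves both Assumption 2 and $\theta^*$. For $q\in\{1,p\}$, Lemmas 2 and 3 give $\delta_jU_j\lesssim1+\Psi_{j,q}(B_j)$, where
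$$\Psi_{j,q}(B)=\begin{cases}T\,\delta_j^{1+s-q(\beta+s)}B^{-q\kappa}&\text{(i.i.d.)},\\ T^{1+q\beta}\,\delta_j^{1+s-qs}B^{-q}&\text{(arbitrary)}.\end{cases}$$
This decreasing function has the fixed point
$$B_j(q)=T^{\theta(q)}\delta_j^{\eta(q)}=T^{\theta(p^*)}(\delta_j/\delta^*)^{\eta(q)},\tag{4}$$
where $\eta(q)=\frac{(\beta+s)(p^*-q)}{1+\kappa q}$ in the i.i.d. model and $\eta(q)=\frac{s(p^*-q)}{1+q}$ in the arbitrary model. The second equality holds because $\theta(q)-\theta(p^*)$ equals $\frac{\kappa\eta(q)}{1+s+\kappa s}$ and $\frac{\kappa\eta(q)}{1+2s}$, respectively. Choose
$$B_j=N_j/\delta_J+\min\{B_j(1),B_j(p)\}.\tag{5}$$
Since $\sum_jN_j/\delta_J\lesssim T^{\beta_0}$, Lemma 1 yields
$$R(T)\lesssim T^\beta+\sum_{j\le J}\min\{B_j(1),B_j(p)\}.$$

If $p<p^*$, then $\eta(p)>0$ and the sum is $\lesssim T^{\theta(p)}$. If $p=p^*$, each of its $J+1$ terms is at most $T^{\theta(p^*)}$. If $p>p^*$, then $\eta(1)>0>\eta(p)$. Use $B_j(1)$ when $\delta_j\le\delta^*$ and $B_j(p)$ otherwise. By (4), this gives two geometric series, each $\lesssim T^{\theta(p^*)}$. $\blacksquare$

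**Remark 1.** A helper may state its guarantee only for its merged traffic, which includes its own data and the requests of other learners. Its regret on the requests of learner $i$ in the first $t$ slots then has $p$-norm at most $C(Mt)^\beta$, and Theorem 1 still holds. Indeed, Lemma 2 needs only $t=T$, and Lemma 3 needs only $t=T_0+n_l$. In the latter case $T_0\lesssim B_j/\delta_j\le n_l$, because $\eta(q)<1$ and $\theta(q)>\beta$.

### B. Regret of NTE for Helpers with Local Guarantees

The loss disappears if the guarantee holds in every cube. Let $G_{k,Q}(n)$ be the regret of helper $k$ on its first $n$ requests with context in $Q$. Consider the condition
$$\|G_{k,Q}(n)\|_p\le C\delta_j^{-1}(n\delta_j^2)^{\beta_0}\qquad\text{for all }j\ge0,\ Q\in\mathcal P_j,\ n\ge\delta_j^{-2}.\tag{6}$$
Its case $j=0$ is Assumption 2 with $\beta=\beta_0$. Lemma 4 below gives a helper that satisfies it.

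**Theorem 2.** If (6) holds with $p=2$, then NTE with suitable parameters has $R(T)\lesssim T^{\beta_0}$ in both models.

*Proof.* Put $y_j=\delta_j/\delta_J$, $w_Q=0$ and $B_j=\delta_J^{-1-s}y_j^{-s/4}\ge N_j/\delta_J$. Then $\sum_jB_j\lesssim T^{\beta_0}$ and $D_Q\delta_j^2\ge y_j^{1+3s/4}$. By (6) and Markov's inequality, a given helper underperforms at level $j$ in a given slot with probability at most $C^2(D_Q\delta_j^2)^{-2/(2+s)}$. Hence $\delta_jU_j\lesssim T\delta_J\,y_j^{-s/(4+2s)}$. Sum over $j$ and apply Lemma 1. $\blacksquare$

## V. Lower Bounds on the Regret

### A. A Family of Helpers That Satisfy the Guarantee

The helpers constructed here own two functions, numbered 1 and 2. Put $m_j=\lceil\delta_j^{-2}\rceil$.

We start with a base algorithm $H_0$. Each cube of level $j$ may serve $m_j$ requests. A request is served by the largest cube that contains its context and has not used up this quota. Using only the requests that it has served, the cube selects a function maximizing
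$$\bar r_f+\frac1{\delta_jn_f}.$$
Here $n_f$ is the number of uses of $f$ and $\bar r_f$ is its success rate. The index is infinite when $n_f=0$. The use of a bonus of order $1/n_f$ to obtain light tails follows [15].

**Lemma 4.** There is $C_1=C_1(\alpha,d,L)$ such that $H_0$ satisfies (6) with $C=C_1p$, for every $p\ge1$ and every request stream. In particular, $\|G(n)\|_p\le C_1pn^{\beta_0}$.

The proof is in the Appendix.

Now fix $Q\in\mathcal P_j$ and $\lambda\ge1$. Write $\delta=\delta_j$, $m=m_j$ and $A=2^{d+6}/\kappa$. The helper $H(Q,\lambda)$ starts in *lazy mode* with probability $\lambda^{-p}$. It passes all requests to $H_0$, except those that have context in $Q$ and arrive during lazy mode. These are handled by three rules.

1. *Test.* Use function 1 on the first $m$ such requests and function 2 on the next $m$. If function 2 leads by more than $3\sqrt m$ successes at the end, leave lazy mode.
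2. *Default.* After the test, always use function 1.
3. *Account.* If the request is the $u$-th one overall, charge $u^{-\beta}$ during the test and $\delta u^{-\beta}$ afterwards. If this would bring the total charge above $A\lambda$, leave lazy mode instead and pass the request to $H_0$.

Lazy mode is never re-entered.

**Lemma 5.** There is $C_0=C_0(\alpha,d,L,\beta)\ge C_1$ such that every $H(Q,\lambda)$ satisfies Assumption 2 with $C=C_0p$.

*Proof.* Lemma 4 covers the requests passed to $H_0$. Condition on starting in lazy mode. Among the first $n$ requests, the account permits at most $A\lambda n^\beta$ test requests and at most $A\lambda n^\beta/\delta$ default requests.

Let $Y\sqrt m$ be the absolute difference between the sums of centered rewards in the two halves of the test. By (2), $\mathbb P(Y>y)\le2e^{-y^2}$. If lazy mode survives the test, then for all $x\in Q$,
$$\pi_2(x)-\pi_1(x)\le2\Lambda\delta+(3+Y)/\sqrt m\le(2\Lambda+3+Y)\delta.$$
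The regret in lazy mode is therefore at most $A\lambda n^\beta(2\Lambda+4+Y)$. Removing the conditioning multiplies its $p$-norm by $(\lambda^{-p})^{1/p}=1/\lambda$. Finally, $\|Y\|_p$ is at most an absolute constant times $p$. $\blacksquare$

The helper $H(Q,1)$ is deterministic and satisfies Lemma 5 for all $p$ at once. By Markov's inequality, its regret has exponential tails: $\mathbb P(G(n)>eC_0yn^\beta)\le e^{-y}$ for $y\ge1$.

### B. Regret of an Arbitrary Caller

A caller can end lazy mode in one cube by concentrating its requests there. The next lemma shows that it cannot afford to do so in most cubes.

Let $\mathcal Y=\mathcal X$ in the i.i.d. model and $\mathcal Y=[1/2,1]^d$ in the arbitrary model. Fix $j\ge1$ and $\lambda\ge1$, and write $\delta=\delta_j$ and $m=m_j$. Let $N$ be the number of cubes of $\mathcal P_j$ in $\mathcal Y$, so that $2^{-d}\delta^{-s}\le N\le\delta^{-s}$. Put
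$$\bar n=\begin{cases}(N\lambda/\delta)^{1/\kappa}&\text{(i.i.d.)},\\ N\lambda T^\beta/\delta&\text{(arbitrary)}.\end{cases}$$

**Lemma 6.** If $C\ge C_0p$ and $\bar n\le2^{-d-7}T$, then
$$R^*(T)\gtrsim\delta\min\{\bar n,\ \lambda^{-p}T/N\}.$$

*Proof.* **Instances.** All costs are zero. The labels are independent fair bits, independent of the correctness of the predictions. In the i.i.d. model the contexts are uniform on $\mathcal X$. In the arbitrary model the first $\lfloor T/2\rfloor$ contexts equal $0$, and the others are independent and uniform on $\mathcal Y$. A lower bound for this random sequence implies the same bound for some fixed sequence.

Put $c=\min\{L,1\}/32$ and $\epsilon=c\delta$. Distances below are in the maximum norm. We single out one helper, and "request" will mean a request to it. Every other arm is a single function with accuracy
$$\pi_0(x)=\tfrac12+\epsilon-4c\operatorname{dist}(x,\mathcal Y)^\alpha.$$
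In the *null instance* the helper runs $H_0$, and $\pi_1=\pi_2=\frac12$. For each cube $Q\subseteq\mathcal Y$ of level $j$, *instance $Q$* has the helper $H(Q,\lambda)$, with $\pi_1=\frac12$ and
$$\pi_2(x)=\tfrac12+\min\{2\epsilon,\ 8c\operatorname{dist}(x,\mathbb R^d\setminus Q)^\alpha\}.$$
Assumption 1 holds because $8c\le L$, and Assumption 2 holds by Lemmas 4 and 5. On the *core* of $Q$, the concentric cube with half the side length, we have $\pi_2=\frac12+2\epsilon$.

**The null instance.** Fix a policy, and let $\mathbb P_0$ be the law of its transcript in the null instance. We may assume that its regret there is at most $\epsilon\bar n/16$, since otherwise we are done.

Each request in $\mathcal Y$ costs $\epsilon$, so with probability at least $15/16$ there are at most $\bar n$ of them. In the arbitrary model, each slot with context $0$ and no request costs at least $c\ge\epsilon$. With probability at least $15/16$ there are at most $\bar n$ such slots. In that case at least $\lfloor T/2\rfloor-\bar n\ge T/4$ requests precede the first request in $\mathcal Y$. Let $\mathcal E$ be the event that the applicable bounds hold. Then $\mathbb P_0(\mathcal E)\ge7/8$.

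**Most accounts are not exhausted.** For each $Q$, apply the test and the charging rule to the requests of the transcript that fall in $Q$, as if lazy mode never ended. Let $\Gamma_Q$ be the total charge. Both $\Gamma_Q$ and the outcome of the test are functions of the transcript.

The sum of $u^{-\beta}$ over at most $v$ distinct positive integers is at most $v^\kappa/\kappa$. Since $\kappa\le1/(2+s)$ and $s\ge1$, the test charges of all cubes together are at most
$$\frac{(2mN)^\kappa}\kappa\le\frac{(4\delta^{-2-s})^{1/(2+s)}}\kappa\le\frac2{\kappa\delta}\le\frac{2^{d+1}N}\kappa.$$
On $\mathcal E$, the remaining charges total at most $\delta\bar n^\kappa/\kappa=N\lambda/\kappa$ in the i.i.d. model. In the arbitrary model they total at most $\delta\bar n(T/4)^{-\beta}\le4N\lambda$. In both cases,
$$\sum_Q\Gamma_Q\le2^{d+2}N\lambda/\kappa=NA\lambda/16\qquad\text{on }\mathcal E.\tag{7}$$

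Let $F_Q$ be the event that all of the following hold.

(i) $\Gamma_Q\le A\lambda$.

(ii) At most $16\bar n/N$ requests fall in $Q$.

(iii) The test in $Q$ does not end lazy mode.

(iv) At least $2^{-d-2}T/N$ contexts fall in the core of $Q$.

On $\mathcal E$, condition (i) fails for at most $N/16$ cubes by (7), and (ii) fails for at most $N/16$ cubes. Under $\mathbb P_0$ the centered test statistic has variance at most $m/2$, so (iii) fails with probability at most $1/18$. The count in (iv) is binomial with mean at least $2^{-d-1}T/N\ge64$, where we used $N\le\bar n$. Thus (iv) fails with probability at most $e^{-8}$. Averaging over the cubes, we find one with
$$\mathbb P_0(F_Q)\ge\tfrac78-\tfrac4{16}=\tfrac58.$$

**Change of measure.** Let $\mathbb P'$ be the law of the transcript in instance $Q$ when the helper is forced to stay in lazy mode throughout. The reward distributions under $\mathbb P'$ and $\mathbb P_0$ differ only on the at most $m$ test requests that use function 2. The chain rule for relative entropy gives
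$$\mathrm{KL}(\mathbb P_0\|\mathbb P')\le-\tfrac m2\ln(1-16\epsilon^2)\le16m\epsilon^2\le32c^2.$$
By Pinsker's inequality, $\mathbb P'(F_Q)\ge5/8-4c\ge1/2$.

Given that the actual helper starts in lazy mode, couple its run with the forced run until lazy mode ends. If the forced run lies in $F_Q$, then (i) and (iii) show that lazy mode never ends, and the two runs coincide. Hence $F_Q$ has probability at least $\lambda^{-p}/2$ in instance $Q$.

On $F_Q$, the number of contexts in the core that are not sent to the helper is at least
$$2^{-d-2}T/N-16\bar n/N\ge2^{-d-3}T/N.$$
Each has gap $\epsilon$, and all terms on the right side of (1) are nonnegative. The regret in instance $Q$ is therefore at least $2^{-d-4}\epsilon\lambda^{-p}T/N$. $\blacksquare$

Lemma 6 contains two obstructions. A helper may be lazy on a large region with small probability, or on a small region with certainty. The critical order $p^*$ is the point at which the second becomes the more costly.

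**Theorem 3.** Let $C\ge C_0p$. In either model, $R^*(T)\gtrsim T^{\theta^*}$ for all sufficiently large $T$. Consequently,
$$R^*(T)\asymp T^{\theta(\min\{p,p^*\})}\qquad\text{for }p\ne p^*,$$
and the same holds within a factor $\log T$ for $p=p^*$. The i.i.d. lower bound holds for uniform contexts. For $p\ge p^*$, the lower bound uses only deterministic helpers whose regret has exponential tails.

*Proof.* If $p<p^*$, take $j=1$ and $\lambda=T^{(1-\theta(p))/p}$. This is $T^{\kappa\theta(p)}$ in the i.i.d. model and $T^{\kappa/(1+p)}$ in the arbitrary model. In both models $\delta$ and $N$ are constants, and $\bar n\asymp\lambda^{-p}T=T^{\theta(p)}=o(T)$. Lemma 6 gives the claim.

If $p\ge p^*$, take $\lambda=1$ and choose $j$ with $\delta\asymp\delta^*$. In the i.i.d. model $\bar nN\asymp\delta^{-(1+s+\kappa s)/\kappa}\asymp T$. In the arbitrary model $\bar nN\asymp\delta^{-1-2s}T^\beta\asymp T$. Since $N\to\infty$, we have $\bar n=o(T)$, and Lemma 6 gives
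$$R^*(T)\gtrsim\delta T/N\asymp T(\delta^*)^{1+s}=T^{\theta(p^*)}.$$
The matching upper bounds are Theorem 1. $\blacksquare$

Table I is the case $\beta=\beta_0$, with $p=1$ in the first row and any $p>2$ in the second. In particular, for i.i.d. contexts and $p=1$,
$$\theta^*=\frac1{2-\beta_0}=\frac{2\alpha+d}{3\alpha+d},$$
which is the exponent of CoS. For arbitrary contexts, $\theta^*$ exceeds this value for every $p$.

## VI. Conclusion

We determined the minimax regret exponent of distributed classification when the helpers are known only through a regret bound. With i.i.d. contexts and helpers that are minimax optimal in expectation, the exponent of [1] cannot be improved. Stronger concentration lowers it, but never to the centralized exponent. With arbitrary contexts, even the exponent of [1] is out of reach. A guarantee that holds in each region of the context space removes the loss. We have not settled whether the logarithm at $p=p^*$ is necessary, or the optimal dependence on the number of learners.

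## Appendix: Proof of Lemma 4

In this appendix, hidden constants depend only on $\alpha,d,L$.

*One cube.* Consider a cube of level $l$, write $\delta=\delta_l$, and condition on the history at the time it first serves a request. Let $V$ be the total regret on the requests that it serves. We claim that $\|V\|_p\lesssim p/\delta$.

Let $v_1\ge v_2$ be the two accuracies at the center of the cube, after relabeling, and put $g=v_1-v_2$. If $g\le8\Lambda\delta$, then $V\le10\Lambda\delta m_l\le20\Lambda/\delta$.

Otherwise each accuracy varies by less than $g/8$ on the cube. Function 1 is then better throughout, and each use of function 2 costs at most $2g$. Apply the second bound in (2) with $y=1/\delta$. Outside an event of probability at most $2e^{-g/\delta}$, at all times the index of function 1 is at least $v_1-g/4$, and the index of function 2 is at most $v_2+g/4+2/(\delta n_2)$. Function 2 is then selected only while $n_2\le4/(g\delta)$, so $V\le10/\delta$. On the exceptional event, $V\le2gm_l\le4g/\delta^2$. Therefore
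$$\|V\|_p\le\frac{10}\delta+\frac8\delta\cdot\frac g\delta\,e^{-g/(p\delta)}\lesssim\frac p\delta.$$

*Summing over cubes.* Consider the first $n\ge\delta_j^{-2}$ requests in $Q\in\mathcal P_j$. At each level $l\le j$, at most one cube serves them. At a level $l>j$, a subcube of $Q$ is used only after its parent has served $m_{l-1}$ requests, all of which lie in $Q$. With $y_l=\delta_l/\delta_j$, the number of subcubes used at level $l$ is thus at most $\min\{y_l^{-s},\,2^{d+2}n\delta_l^2\}$.

Order the subcubes of each level by first use, and apply the claim and Minkowski's inequality. This gives
$$\|G_{k,Q}(n)\|_p\lesssim\frac p{\delta_j}\Big(1+\sum_{l>j}\min\{y_l^{-1-s},\ n\delta_j^2y_l\}\Big)\lesssim\frac p{\delta_j}(n\delta_j^2)^{\beta_0}.$$
The last step sums two geometric sequences that cross at $y=(n\delta_j^2)^{-1/(2+s)}$. $\blacksquare$
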